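\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\Rad}{\mathfrak R_n}
\newcommand{\Mul}{\mathfrak M_n}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\conv}{\operatorname{conv}}

\title{Local Envelopes Alone Control\\ Empirical Risk Minimization over Convex Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses of empirical risk minimization (ERM) often make two assumptions about the function class. One bounds its complexity. The other bounds its local envelopes, typically through an $L^2$-to-$L^\infty$ interpolation inequality. We show that, for convex classes, the second assumption already supplies a complexity bound. Let $\omega(t)$ be the largest $L^2$ norm of the envelope of deviations from a member of the class within distance $t$. For bounded convex classes and Lipschitz losses with curvature, the regret of ERM is at most of order
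\[
n^{-1/2}\int_0^{n^{-1/2}}\omega(t)^2\,t^{-2}\,dt .
\]
No entropy, bracketing, or VC condition is needed. Convergence of this integral implies that the class is Donsker, and the integral test is sharp. If $\omega(t)\lesssim t^\alpha$ with $0<\alpha<1$, the metric entropy is $O(\varepsilon^{-2(1-\alpha)/\alpha})$. For $\alpha>1/2$, least squares then has squared error $O_p(n^{-\alpha})$ as soon as the errors have a bounded conditional second moment. These exponents cannot be improved. The optimal rates for H\"older, monotone, and low-dimensional convex regression follow from pointwise calculations. We also show that bounded bivariate monotone functions have $L^2$ entropy of exact order $\varepsilon^{-2}$. This closes a logarithmic gap of \citet{gao2007} and gives the exact minimax rate $n^{-1/2}$ for bivariate isotonic regression.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

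\section{Introduction}

Let $\hat f_n$ minimize an empirical risk over a class $\F$, and let $f_0$ minimize the population risk $R$. The standard way to bound the regret $R(\hat f_n)-R(f_0)$ is to compute the critical radius of $\F$, which is the fixed point of its localized Rademacher complexity \citep{bartlett2005}. This usually requires covering or bracketing numbers, and each new class calls for a new construction.

Many analyses also use a second kind of information: how far a function that is close to $f$ in $L^2(P)$ can be from $f$ at a given point. For example, \citet[Section~5.3]{vdl2026} studies ERM with a nuisance fitted in sample, and assumes that $\F$ is convex and satisfies
\begin{equation}\label{eq:interp}
\|f-f'\|_\infty\le A\,\|f-f'\|^{\alpha}\qquad\text{for all }f,f'\in\F .
\end{equation}
To obtain a rate, that work separately assumes a scaling for the critical radius, and it observes that the two assumptions go together in the familiar examples. This suggests a question. Does an inequality such as \eqref{eq:interp}, which compares only two functions at a time, by itself limit the size of the class?

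We show that it does, and that a much weaker condition suffices. Define
\[
U_{f,t}(z):=\sup\{|g(z)-f(z)|:\ g\in\F,\ \|g-f\|\le t\},
\qquad
\capa(t):=\sup_{f\in\F}\frac{\|U_{f,t}\|^2}{t^2}.
\]
For a linear space, the \emph{capacity} $\capa(t)$ equals the dimension. Our main result says that it plays the role of a dimension for every bounded convex class. Under standard conditions on the loss, with probability at least $1-\eta$,
\[
R(\hat f_n)-R(f_0)\ \lesssim\ \frac{\text{average of $\capa$ over }(0,n^{-1/2})\ +\ \log(1/\eta)}{n}.
\]
The capacity also bounds the metric entropy, and $\int_0^1\capa(t)\,dt<\infty$ implies that $\F$ is Donsker.

It matters that the supremum over $f$ is taken outside the norm. Monotone functions satisfy no inequality of the form \eqref{eq:interp}, since a jump can be moved at almost no cost in $L^2$. Any one monotone function has few large jumps, however, and the capacity gives the correct rate for this class.

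The result has a simple statistical reading. In regression, $U_{f,n^{-1/2}}(z)$ is the two-point \emph{lower} bound for estimating the value at $z$ when the truth is near $f$ \citep{donoho1991,cai2015}. On a convex class, integrating these lower bounds over $z$ leads to an \emph{upper} bound on the global error.

\paragraph{Scope.}
Our bounds are optimal in the worst case over classes with a given envelope growth. They are not tight for every individual class. For instance, they lose a polynomial factor on $L^2$-Sobolev balls, where the Hilbert structure gives more information.

\paragraph{Related work.}
Local envelopes and capacity functions go back to \citet{alexander1987} and \citet{gine2006}. They are used for heavy-tailed regression by \citet{chen1998}, \citet{han2018}, and \citet{kuchibhotla2022}. In these works the envelope condition supplements an entropy or VC-type condition. \citet{vanhandel2018} uses convexity to sharpen chaining bounds, again starting from entropy numbers.

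The closest precedents for our implication are linear. A subspace on which $\|f\|_\infty\le A\|f\|$ has dimension at most $A^2$ \citep{grothendieck1954}. For a ball in a reproducing kernel Hilbert space, \eqref{eq:interp} forces eigenvalue decay \citep{steinwart2009}, and there are related estimates for $2$-summing operators on Banach spaces \citep{pietsch1987}. Under \eqref{eq:interp}, the affine estimators of \citet{donoho1991} and Fano's inequality offer another route to our entropy exponent. That route needs a single envelope that is valid at every $f$. What is new here is the treatment of envelopes that depend on $f$ and are only square integrable, together with the maximal inequality.

Our proofs use the optimality conditions of rate--distortion theory and mixture likelihoods \citep{berger1971,lindsay1983}. Decompositions of a measure into pieces with small covariance were studied by \citet{eldan2020}. We also use chaining of mutual information \citep{asadi2018}, the information carried by one observation \citep{bu2020}, and a stopping rule in the spirit of \citet{ossiander1987}.

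\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:blue} explains the method. Section~\ref{sec:main} contains the main results, their sharpness, and examples. Section~\ref{sec:nuis} returns to nuisance estimation. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup and notation}

The observations $Z_1,\dots,Z_n$ are i.i.d.\ with law $P$ and empirical measure $P_n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $N(\varepsilon,\F,L^2(Q))$ for covering numbers. Unless stated otherwise, $\F\subset L^2(P)$ is \emph{convex}. We make the usual measurability assumption that suprema of empirical processes can be restricted to countable subclasses. Logarithms are natural, $\KL$ is relative entropy, and $I(\cdot\,;\cdot)$ is mutual information.

Fix $f_0\in\F$. Let $W_i=(Z_i,\xi_i)$ be i.i.d., where the multiplier satisfies $\E[\xi_i^2\mid Z_i]\le\sigma^2$. Define
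\[
\Mul(r):=\E\sup_{f\in\F:\ \|f-f_0\|\le r}(P_n-P)\{\xi\,(f-f_0)\},
\]
where $P_n$ and $P$ now act on functions of $W$. When the $\xi_i$ are random signs independent of the data, this is the localized Rademacher complexity, which we write as $\Rad(r)$. The critical radius is
\[
\delta_n:=\inf\{r>0:\ \Rad(r)\le r^2\}.
\]
By convexity, $\Mul(r)/r$ is nonincreasing in $r$.

\subsection{Local envelopes and capacity}

The supremum defining $U_{f,t}$ is understood as the essential supremum of a family of functions. Put
\[
\omega(t):=\sup_{f\in\F}\|U_{f,t}\|,
\qquad
\capa(t)=\frac{\omega(t)^2}{t^2},
\qquad
\I(\delta):=\int_0^\delta\capa(t)\,dt .
\]
Moving $g$ toward $f$ along a segment shows that
\begin{equation}\label{eq:env}
|g-f|\le U_{f,t}\,\max\{1,\|g-f\|/t\},\qquad f,g\in\F .
\end{equation}
Thus $\omega$ is nondecreasing and $\capa$ is nonincreasing.

Each result below states which of the following conditions it uses.
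\begin{enumerate}[label=\bfseries A\arabic*),ref=A\arabic*]
\item\label{A1} (Envelope growth.) There are $A<\infty$ and $\alpha\in(0,1)$ such that $\omega(t)\le At^\alpha$ for all $t>0$.
\item\label{A2} (Bounded class.) There is $B\ge1$ such that $\|f\|_\infty\le B$ for all $f\in\F$.
\item\label{A3} (Lipschitz loss with curvature.) The risk is $R(f)=\E\,\ell(Z,f(Z))$, where $\ell(z,\cdot)$ is $L$-Lipschitz on $[-B,B]$. For some $\kappa>0$, $R(f)-R(f_0)\ge\kappa\|f-f_0\|^2$ for all $f\in\F$.
\end{enumerate}
The interpolation inequality \eqref{eq:interp} implies \ref{A1}. Under \ref{A1}, our rates are expressed through
\begin{equation}\label{eq:rn}
r_n^2:=
\begin{cases}
n^{-\alpha}, & \alpha>1/2,\\
n^{-1/2}\log(en), & \alpha=1/2,\\
n^{-\alpha/(2-2\alpha)}, & \alpha<1/2.
\end{cases}
\end{equation}
Constants hidden in $\lesssim$ depend only on the constants in the conditions being assumed. If no condition is assumed, they are universal.

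\section{Proof blueprint}\label{sec:blue}

\subsection{Reduction to a single observation}\label{sec:reduce}

By monotone convergence, it suffices to bound the supremum in $\Mul(r)$ over an arbitrary finite set $T\subset\{f\in\F:\|f-f_0\|\le r\}$. Let $K:=\conv(T)$. Choose an orthonormal basis $e=(e_1,\dots,e_N)$ of the span of $T$, and identify each $f$ in this span with its coefficient vector, so that $f(z)=\langle f,e(z)\rangle$. This changes the members of $T$ only on a null set.

For $y\in K$, let $U^K_{y,t}(z)$ be the maximum of $|g(z)-y(z)|$ over $g\in K$ with $\|g-y\|\le t$. Then $\|U^K_{y,t}\|\le\omega(t)$. Moreover, \eqref{eq:env} holds on $K$, with $U^K$ in place of $U$, at \emph{every} point $z$.

Let $\hat f$ maximize $(P_n-P)\{\xi f\}$ over $T$, with ties broken by a fixed ordering. It is a symmetric function of $W_1,\dots,W_n$. Write $\bar f:=\E\hat f\in K$ and $W=(Z,\xi):=W_1$. By symmetry,
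\begin{equation}\label{eq:one}
\E\max_{f\in T}(P_n-P)\{\xi(f-f_0)\}=\E\bigl[\xi\,(\hat f-\bar f)(Z)\bigr],
\qquad
\E\|\hat f-\bar f\|^2\le r^2 .
\end{equation}

\subsection{Warm-up: a bound without chaining}

Let $g_i:=\E[\hat f\mid W_i]$. By convexity, $g_i\in K$. The variables $g_i-\bar f$ are mutually orthogonal projections of $\hat f-\bar f$, so Bessel's inequality gives $\E\|g_1-\bar f\|^2\le r^2/n$. The right side of \eqref{eq:one} equals $\E[\xi(g_1-\bar f)(Z)]$. Applying \eqref{eq:env} with $t=r/\sqrt n$, and then the Cauchy--Schwarz inequality, gives
\[
\Mul(r)\le2\sigma\,\omega(r/\sqrt n).
\]
Under \ref{A1}, this already yields $\delta_n^2\lesssim n^{-\alpha/(2-\alpha)}$. The rate is not optimal, because the argument uses only one scale and one center.

\subsection{A three-step template}

The sharp argument reveals $\hat f$ gradually, and moves the center to the current conditional mean at each scale. Call a random vector $f$ with mean $y$ \emph{$t$-sub-Gaussian} if $\E e^{\langle u,f-y\rangle}\le e^{t^2\|u\|^2/2}$ for all $u$. Such a vector has variance at most $t^2$ in every direction.

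\paragraph{Step 1. Small variance in every direction implies small total variance.}
In a general Hilbert space this implication is false. On a convex class it holds, with the capacity in place of the dimension.

\begin{lemma}[Variance bound]\label{lem:var}
Let $f$ be a $t$-sub-Gaussian random element of $T$ with mean $y$. Then $\operatorname{Var}f(z)\le2U^K_{y,t}(z)^2$ for every $z$. In particular, $\E\|f-y\|^2\le2\omega(t)^2$.
\end{lemma}

\begin{proof}
Fix $z$ and let $a:=f(z)-y(z)$. If $\E a_+^2>0$, set $\varphi:=a_+/(\E a_+^2)^{1/2}$. Then $\varphi\ge0$ and $\E\varphi\le1$, so
\[
g:=y+\E[\varphi\,(f-y)]=(1-\E\varphi)\,y+\E[\varphi f]\in K .
\]
For a unit vector $u$, the Cauchy--Schwarz inequality gives $\langle u,g-y\rangle\le t$. Hence $\|g-y\|\le t$, and
\[
U^K_{y,t}(z)\ge g(z)-y(z)=(\E a_+^2)^{1/2}.
\]
The same bound holds for $a_-$. Add the two squared bounds and integrate over $z$.
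\end{proof}

\paragraph{Step 2. A little information makes any distribution sub-Gaussian.}

\begin{lemma}[Sub-Gaussian decomposition]\label{lem:dec}
Let $f$ be a random element of $T$ and let $t>0$. There is a finitely valued random element $y$ of $K$, coupled with $f$, such that, given $y$, the vector $f$ is $t$-sub-Gaussian with mean $y$, and
\[
I(f;y)\le\frac{\E\|f-\E f\|^2}{2t^2}.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $f$ and put $k(f,y):=\exp\{-\|f-y\|^2/(2t^2)\}$. For a finitely supported probability measure $\lambda$ on $K$, let $m_\lambda(f):=\sum_y\lambda(y)k(f,y)$. The vectors $m_\lambda$ form the convex hull of a compact subset of $(0,1]^T$, so some $\lambda$ maximizes $\sum_f\mu(f)\log m_\lambda(f)$. Differentiating toward a point mass gives
\[
D(y):=\sum_f\mu(f)\,\frac{k(f,y)}{m_\lambda(f)}\le1\qquad\text{for all }y\in K .
\]
Projecting $y$ onto $K$ cannot decrease any $k(f,y)$, so $D\le1$ on all of $\mathbb R^N$. Since $\sum_y\lambda(y)D(y)=1$, we have $D=1$ on the support of $\lambda$.

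Give $(f,y)$ the joint law $\mu(f)\lambda(y)k(f,y)/m_\lambda(f)$. Its marginals are $\mu$ and $\lambda$. The inequality $D(y+t^2u)\le1$ reads
\[
\E\bigl[e^{\langle u,f-y\rangle}\mid y\bigr]\le e^{t^2\|u\|^2/2},
\]
and this also forces $\E[f\mid y]=y$. Finally, $k\le1$, and $\lambda$ does at least as well as the point mass at $\E f$. Therefore
\[
I(f;y)=\E\log\frac{k(f,y)}{m_\lambda(f)}\le-\E\log m_\lambda(f)\le-\E\log k(f,\E f). \qedhere
\]
\end{proof}

The two lemmas can be alternated. At scale $t$, the remaining variance is at most $2\omega(t)^2$. Passing to scale $t/2$ therefore costs at most $4\capa(t)$ units of information. This already gives the entropy bound.

\paragraph{Step 3. Chain until the observation becomes visible.}
At most a fraction $1/n$ of the revealed information concerns $W$. While the conditional density of $W$ stays below $2$, the links of the chain are controlled by second moments. When the density first exceeds $2$, we stop. In Ossiander's argument, the remainder at such a stop is bounded by a bracket. We have no brackets, so we replace $\hat f$ by its conditional mean, as in the warm-up, and apply \eqref{eq:env}. Appendix~\ref{app:chain} gives the details.

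\section{Regret via local envelopes}\label{sec:main}

\subsection{A local maximal inequality and a regret theorem}

\begin{theorem}[Local maximal inequality without entropy]\label{thm:max}
Let $\F$ be convex, $f_0\in\F$, $n\ge1$, and $r>0$.
\begin{enumerate}[label=(\alph*)]
\item With no further assumption, $\Mul(r)\lesssim\sigma\,\I(r)/\sqrt n$.
\item Under \ref{A2}, there is a universal constant $C$ such that, for every $\delta>0$,
\[
\Rad(r)\le C\left[\frac1{\sqrt n}\Bigl\{\frac{r^2}{\delta}+\I(\delta)\Bigr\}+\frac{Br^2}{n\delta^2}\right].
\]
\item Under \ref{A1} alone,
\[
\Mul(r)\ \lesssim\ \sigma\times
\begin{cases}
n^{-1/2}\,r^{2-1/\alpha}, & \alpha>1/2,\\
n^{-1/2}\log(e+nr), & \alpha=1/2,\\
n^{-\alpha/(2-2\alpha)}, & \alpha<1/2.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Parts (a) and (c) allow unbounded classes, and multipliers that depend on $Z$ and have only two moments. The ball $\{f\in\F:\|f-f_0\|\le r\}$ is itself convex, so its capacity may be used in place of that of $\F$.

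\begin{theorem}[Regret bound for ERM]\label{thm:regret}
Let $\F$ be convex. Under \ref{A2},
\[
\delta_n^2\lesssim n^{-1/2}\,\I(n^{-1/2}),
\]
and under \ref{A1}, $\delta_n\lesssim r_n$. If \ref{A2} and \ref{A3} hold, then any empirical risk minimizer satisfies, with probability at least $1-\eta$,
\[
R(\hat f_n)-R(f_0)\ \lesssim\ \frac1{\sqrt n}\int_0^{1/\sqrt n}\frac{\omega(t)^2}{t^2}\,dt+\frac{\log(1/\eta)}n .
\]
If \ref{A1} also holds, the first term may be replaced by $r_n^2$.
\end{theorem}

For least squares, the same rate holds under heavy tails.

\begin{corollary}[Least squares with two moments]\label{cor:ls}
Let $\F$ be a convex class of functions of $X$ that satisfies \ref{A1} and \ref{A2}. Let $f_0$ minimize $\E\{Y-f(X)\}^2$ over $\F$, and assume $\E[\{Y-f_0(X)\}^2\mid X]\le\sigma^2$. Then any least-squares estimator satisfies
\[
\Pr\bigl(\|\hat f_n-f_0\|\ge u\,r_n\bigr)\lesssim(1+\sigma)/u\qquad\text{for all }u\ge1 .
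\]
\end{corollary}

The model may be misspecified, and the errors may depend on $X$. By comparison, the bracketing and sup-norm entropy results of \citet{kuchibhotla2022} in general need more than two moments to match the rate for bounded errors.

\subsection{From envelopes to entropy and the Donsker property}

\begin{theorem}[Entropy bound]\label{thm:entropy}
Let $\F$ be convex. For every $\delta>0$,
\[
\log N\bigl(8\,\omega(\delta),\F,L^2(P)\bigr)\le24\int_\delta^\infty\frac{\capa(t)}t\,dt .
\]
In particular, \ref{A1} implies $\log N(\varepsilon,\F,L^2(P))\lesssim\varepsilon^{-2(1-\alpha)/\alpha}$. If \eqref{eq:interp} holds with the supremum over all $z$, this last bound holds in $L^2(Q)$, uniformly over all probability measures $Q$.
\end{theorem}

We will use the following consequence of \citet{yang1999}. Consider regression with known design distribution $P$, Gaussian errors of fixed variance, and a regression function in a uniformly bounded class. If the $L^2(P)$ entropy is $O(\varepsilon^{-p})$, the minimax squared $L^2(P)$ risk is $O(n^{-2/(2+p)})$. If the entropy has exact order $\varepsilon^{-p}$, the risk has exact order $n^{-2/(2+p)}$. Under \ref{A1} and \ref{A2}, the minimax risk is therefore $O(n^{-\alpha})$ for \emph{every} $\alpha\in(0,1)$.

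\begin{corollary}[Donsker criterion]\label{cor:donsker}
If $\F$ is convex and bounded in $L^2(P)$, and $\int_0^1\omega(t)^2t^{-2}\,dt<\infty$, then $\F$ is $P$-Donsker.
\end{corollary}

\subsection{Sharpness}

The bounds cannot be improved, even if the envelope is controlled in supremum norm.

\begin{theorem}[Extremal classes]\label{thm:sharp}
Let $P$ be uniform on $[0,1]$. Let $w:(0,1]\to(0,1]$ satisfy $w(1)=1$. Assume that $w(t)/t$ is nonincreasing and unbounded, and that $w(t)/t^\gamma$ is nondecreasing for some $\gamma>0$. There is a uniformly bounded, symmetric, convex class $\mathcal H_w$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $f,f'\in\mathcal H_w$ and $\|f-f'\|\le t\le1$, then $\|f-f'\|_\infty\le C_\gamma w(t)$.
\item $\mathcal H_w$ is $P$-Donsker if and only if $\int_0^1w(t)^2t^{-2}\,dt<\infty$.
\item If $w(t)=t^\alpha$, the entropy of $\mathcal H_w$ has exact order $\varepsilon^{-2(1-\alpha)/\alpha}$, and its critical radius at $f_0=0$ has exact order $r_n$.
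\end{enumerate}
\end{theorem}

By (c) and the result of Yang and Barron, no estimator improves on the rate in Corollary~\ref{cor:ls} over this class when $\alpha>1/2$.

\begin{remark}[Both structural assumptions are needed]
Let $\varrho_1,\varrho_2,\dots$ be the Rademacher functions on $[0,1]$. Almost surely, they realize every sign pattern on the sample.

The class $\{a\varrho_j:0\le a\le1,\ j\ge1\}$ is star-shaped and satisfies $\|f-f'\|_\infty\le\sqrt2\|f-f'\|$. Yet $\Rad(r)=r\wedge1$ at $f_0=0$. So convexity cannot be weakened to star-shapedness.

The class $\conv\{0,1+\varrho_1,1+\varrho_2,\dots\}$ is convex, and its members satisfy $0\le f\le2Pf$. Hence $U_{0,t}\le2t$. Yet $\Rad(r)\ge(r/\sqrt2)\wedge1$ at $f_0=0$. So the envelope at $f_0$ alone is not enough.
\end{remark}

\subsection{Illustrative examples}

In Examples~\ref{ex:holder}--\ref{ex:convex}, $P$ is uniform on $[0,1]^d$, and constants may depend on $d$ and on the class. The classes are bounded, so it suffices to check \ref{A1} for $t\le1$.

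\begin{example}[Linear spaces and discrete distributions]
A convex subset of a $k$-dimensional space has $\capa\le k$, and Theorem~\ref{thm:regret} gives the rate $k/n$. For all functions $\mathbb N\to[0,1]$, with $P\{i\}=p_i$, we have $\capa(t)=\sum_i\min(1,p_i/t^2)$ and $\I(\infty)=2\sum_i\sqrt{p_i}$. Corollary~\ref{cor:donsker} then gives the Borisov--Durst condition $\sum_i\sqrt{p_i}<\infty$, which is also necessary \citep{dudley2014}.
\end{example}

\begin{example}[H\"older classes]\label{ex:holder}
A H\"older ball of smoothness $s$ satisfies \eqref{eq:interp} with $\alpha=2s/(2s+d)$ \citep[Lemma~2]{chen1998}. This one inequality yields the entropy bound $\varepsilon^{-d/s}$. For $s>d/2$, it also yields the Donsker property and the least-squares rate $n^{-2s/(2s+d)}$ under two moments.
\end{example}

The next example uses an elementary inequality, proved in Appendix~\ref{app:proofs}.

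\begin{lemma}[Envelope of a monotone function]\label{lem:mono}
Let $\varphi:\mathbb R\to[0,1]$ be nondecreasing, let $\gamma,t>0$, and set
\[
u(v):=\inf_{s>0}\{\varphi(v+s)-\varphi(v)+ts^{-1/\gamma}\}.
\]
Then $0\le u\le1$ and $\int u^{1+\gamma}\le3(6t)^\gamma$.
\end{lemma}

\begin{example}[Monotone functions]\label{ex:mono}
Let $\mathcal M_d$ be the class of coordinatewise nondecreasing functions $[0,1]^d\to[0,1]$, and let $\mathbf 1=(1,\dots,1)$. Take $f,g\in\mathcal M_d$ with $\|g-f\|\le t$. On the cube with corners $x$ and $x+s\mathbf 1$, we have $g-f\ge g(x)-f(x+s\mathbf 1)$. Therefore
\[
g(x)-f(x)\le f(x+s\mathbf 1)-f(x)+ts^{-d/2}.
\]
On each line parallel to $\mathbf 1$, extend $f$ by $0$ before the line enters $[0,1]^d$ and by $1$ after it leaves. The inequality then holds for all $s>0$. Apply Lemma~\ref{lem:mono} with $\gamma=2/d$ on each line and integrate over the lines. The bound for $f-g$ is symmetric. We obtain
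\[
\int U_{f,t}^{\,1+2/d}\,dP\lesssim t^{2/d}.
\]
For $d=1$, H\"older's inequality gives \ref{A1} with $\alpha=2/3$, and hence the entropy $\varepsilon^{-1}$ and the rate $n^{-2/3}$. For $d\ge2$, we have $U_{f,t}\le1$, so \ref{A1} holds with $\alpha=1/d$. The entropy is then $O(\varepsilon^{-2(d-1)})$.
\end{example}

For $d\ge3$, this is the order found by \citet{gao2007}. The case $d=2$ is critical in their analysis. They prove the lower bound $\varepsilon^{-2}$ and the upper bound $\varepsilon^{-2}\log^2(1/\varepsilon)$. Example~\ref{ex:mono} shows that the lower bound is the correct one.

\begin{corollary}[Bivariate isotonic regression]\label{cor:iso}
As $\varepsilon\to0$, $\log N(\varepsilon,\mathcal M_2,L^2)\asymp\varepsilon^{-2}$. With uniform design and Gaussian errors, the minimax squared $L^2$ risk over $\mathcal M_2$ has exact order $n^{-1/2}$.
\end{corollary}

The earlier upper bounds for this problem that we know of, in fixed or random design, all carry logarithmic factors \citep{chatterjee2018,han2019,deng2020}. We do not claim that least squares attains the rate in Corollary~\ref{cor:iso}.

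\begin{example}[Convex functions]\label{ex:convex}
Let $d\le3$, and let $\F$ be the class of convex, $1$-Lipschitz functions on $[0,1]^d$ that are bounded by $1$. For $f\in\F$, the Laplacian $\Delta f$ is a positive measure on the open cube with mass at most $2d$. Let $M$ be its Hardy--Littlewood maximal function, and let $\rho(x)$ be the distance from $x$ to the boundary.

Fix an interior point $x$, an affine function $l$ supporting $f$ at $x$, and $s<\rho(x)$. By Green's formula, the average of $f-l\ge0$ over the ball of radius $s$ about $x$ is at most $s^2M(x)$. The absolute value of a convex function at the center of a ball is at most a constant times its mean absolute value over the ball \citep[Section~6.3]{evans1992}. Apply this to $g-l$, where $g\in\F$ and $\|g-f\|\le t$. It gives
\[
|g(x)-f(x)|\lesssim s^2M(x)+ts^{-d/2}.
\]
Optimize over $s$, and use the Lipschitz bound $\|g-f\|_\infty\lesssim t^{2/(d+2)}$ near the boundary:
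\[
U_{f,t}\lesssim t^{4/(d+4)}M^{d/(d+4)}+\min\{t\rho^{-d/2},\,t^{2/(d+2)}\}.
\]
The function $M$ is bounded in weak $L^1$, uniformly in $f$, and $2d/(d+4)<1$. So the first term has squared norm $O(t^{8/(d+4)})$. The second has squared norm $O(t^{6/(d+2)}\log(e/t))$, which is smaller. Thus \ref{A1} holds with $\alpha=4/(d+4)>1/2$. We recover the entropy exponent $d/2$ of \citet{bronshtein1976}, and we obtain the least-squares rate $n^{-4/(d+4)}$ under two moments.
\end{example}

\section{ERM with nuisance components}\label{sec:nuis}

The in-sample bound of \citet[Section~5.3]{vdl2026} has two complexity inputs: the critical radius of $\F-\F$, and a Donsker-type condition on the nuisance class $\mathcal G$. Local envelopes supply both.

That work assumes \eqref{eq:interp} with $\alpha=1-1/(2\beta)$. If $h,h'\in\F-\F$, then $(h-h')/2\in\F-\F$. So $\F-\F$ is a convex class that satisfies \eqref{eq:interp} with constant $2A$. For $\beta>1$, Theorem~\ref{thm:regret} bounds its critical radius by a constant times
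\[
n^{-\beta'/(2\beta'+1)},\qquad\beta':=\beta-\tfrac12 .
\]
This is the scaling assumed there, with $\beta'$ in place of $\beta$. By Theorem~\ref{thm:sharp}, the shift by $1/2$ is unavoidable in general. The matching of the two exponents, seen for kernel balls, therefore reflects additional structure.

If $\mathcal G$ is convex and bounded in $L^2(P)$, and its capacity is integrable, Theorem~\ref{thm:max}(a) shows that the global Rademacher complexity of $\mathcal G-\mathcal G$ is $O(n^{-1/2})$. This is the Donsker-type condition used there. It holds whenever $\mathcal G$ satisfies \ref{A1} with $\alpha>1/2$. In terms of the two-point bounds, this requires their root mean square to be polynomially smaller than $n^{-1/4}$.

\section{Conclusion}

For a convex class, the local envelopes bound the entropy, the critical radius, and the regret of ERM, and they give a sharp criterion for the Donsker property. A rate calculation can thus be reduced to a question about two functions at one point. Beyond the Donsker threshold, our bound $r_n^2$ for ERM exceeds the bound $n^{-\alpha}$ on the minimax risk, and Theorem~\ref{thm:sharp} shows that a better estimate of the critical radius cannot close this gap in general. It remains open to characterize the convex classes for which the capacity gives the exact minimax rate.

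\appendix

\section{Chaining with conditional means}\label{app:chain}

\subsection{Construction of the chain}\label{app:construct}

Let $\hat f$ be any random element of a finite set $T$ as in Section~\ref{sec:reduce}. Fix $\delta>0$, and put
\[
t_j:=2^{-j}\delta,\qquad\omega_j:=\omega(t_j),\qquad j\ge0 .
\]
Let $y_{-1}:=\E\hat f$ and let $\A_{-1}$ be the trivial $\sigma$-field. Given $\A_{j-1}$, apply Lemma~\ref{lem:dec} at scale $t_j$ to the conditional law of $\hat f$. Draw $y_j$ from the resulting conditional distribution given $\hat f$, using independent randomization, and set $\A_j:=\sigma(y_0,\dots,y_j)$.

Each $\A_j$ is finite, and the sequence $(y_j)$ is conditionally independent of the data given $\hat f$. Given $\A_j$, the vector $\hat f$ is $t_j$-sub-Gaussian with mean $y_j$. In particular, $(y_j)$ is a martingale.

Write $V_j:=\E\|\hat f-y_j\|^2$ and $I_j:=I(\hat f;\A_j)$. Lemmas~\ref{lem:var} and~\ref{lem:dec} and the chain rule give, for $j\ge0$,
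\begin{equation}\label{eq:budget}
V_j\le2(\omega_j\wedge r)^2,
\qquad
I_0\le\frac{r^2}{2\delta^2},
\qquad
I_{j+1}-I_j\le\frac{V_j}{2t_{j+1}^2}\le\frac{4(\omega_j\wedge r)^2}{t_j^2}.
\end{equation}
Also $V_j\le Nt_j^2$, so $y_j\to\hat f$ in mean square. If $\delta\ge r$, then $\hat f$ is already $\delta$-sub-Gaussian by Hoeffding's lemma. In that case we take $y_0:=y_{-1}$, so that $I_0=0$.

\subsection{A general bound}

\begin{lemma}[Chaining bound]\label{lem:chain}
Let $\hat f$ be the maximizer from Section~\ref{sec:reduce}. There is a universal constant $C$ such that, for every integer $J\ge0$,
\[
\E\bigl[\xi(\hat f-\bar f)(Z)\bigr]
\le\Gamma+C\sigma\,\omega_J
+\frac{C\sigma}{\sqrt n}\sum_{j=0}^J\omega_j\left\{\sqrt{I_0}+\sum_{i\ge0}\frac{\omega_i\wedge r}{t_{i\wedge j}}\right\}.
\]
Here $\Gamma=0$ if $\delta\ge r$. For arbitrary $\delta$, if $|\xi|\le1$ and \ref{A2} holds, then $\Gamma\le r\sqrt{3I_0/n}+12BI_0/n$.
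\end{lemma}

\begin{proof}
Put $\iota_j:=I_j/n$ and $\B_j:=\sigma(W,\A_j)$. For a scalar or vector random variable $G$, write $|G|_2:=(\E\|G\|^2)^{1/2}$.

\paragraph{Step 1: Information in one observation.}
The $W_i$ are independent, so $\sum_iI(W_i;\A_j)\le I(W_1,\dots,W_n;\A_j)$. The right side is at most $I_j$ by data processing. The terms on the left are equal by symmetry. Hence
\begin{equation}\label{eq:info}
I(W;\A_j)\le\iota_j .
\end{equation}

Let $\mu_j$ and $\nu_j$ be the conditional laws of $y_{j+1}$ given $\A_j$ and $\B_j$, respectively, and set $\kappa_j:=\KL(\nu_j\|\mu_j)$. Then
\[
\E\kappa_j=I(W;y_{j+1}\mid\A_j)\le\iota_{j+1}.
\]
By Jensen's inequality, $\mu_j$ is $t_j$-sub-Gaussian with mean $y_j$. For any law $\nu$ with mean $a$, the Donsker--Varadhan inequality therefore gives $\langle u,a-y_j\rangle\le\KL(\nu\|\mu_j)+t_j^2\|u\|^2/2$. Optimizing over $u$,
\begin{equation}\label{eq:transport}
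\|a-y_j\|^2\le2t_j^2\,\KL(\nu\|\mu_j).
\end{equation}
Taking $\nu=\nu_j$ shows that $|\E[y_{j+1}-y_j\mid\B_j]|_2\le t_j\sqrt{2\iota_{j+1}}$. Now $\hat f-y_j=\sum_{l\ge j}(y_{l+1}-y_l)$ in mean square. The tower property and Minkowski's inequality yield
\begin{equation}\label{eq:drift}
\bigl|\E[\hat f-y_j\mid\B_j]\bigr|_2\le d_j:=\sum_{l\ge j}t_l\sqrt{2\iota_{l+1}} .
\end{equation}
This replaces Bessel's inequality from the warm-up.

\paragraph{Step 2: The stopping time.}
Let $q_j(w)$ be the density of the conditional law of $W$ given $\A_j$ with respect to its unconditional law. On an atom $H$ of $\A_j$, it equals $\Pr(H\mid W=w)/\Pr(H)$. For fixed $w$, it is a nonnegative martingale in $j$ with mean one. Define
\[
\tau(w):=\inf\{j\ge0:\ q_j(w)>2\},\qquad\tau:=\tau(W).
\]
Then $\{\tau>j\}\in\B_j$.

Let $W'=(Z',\xi')$ be a copy of $W$ that is independent of everything else. Write $q_j':=q_j(W')$ and $\tau':=\tau(W')$. For any $\A_j$-measurable random function $G$ for which the expectations exist,
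\begin{equation}\label{eq:change}
\E\,G(W)=\E[q_j'\,G(W')].
\end{equation}

Let $\phi(x):=x\log x-x+1$. Then $\E\phi(q_j')=I(W;\A_j)$. Since $\phi$ is convex, optional stopping and \eqref{eq:info} give $\E\phi(q'_{\tau'\wedge j})\le\iota_j$. We have $\phi(x)\ge(x-1)^2/3$ for $0\le x\le2$, and $\phi(x)\ge x/6\ge1/3$ for $x\ge2$. It follows that
\begin{equation}\label{eq:stop}
\E\bigl(q_j'1\{\tau'>j\}-1\bigr)^2\le3\iota_j,
\qquad
\Pr(\tau\le j)=\E[q'_{\tau'};\,\tau'\le j]\le6\iota_j .
\end{equation}
Write $U_j:=U^K_{y_j,t_j}$. Since $q_j'\le2$ on $\{\tau'>j\}$, \eqref{eq:change} also gives
\begin{equation}\label{eq:envmom}
\E\bigl[\xi^2U_j(Z)^2;\,\tau>j\bigr]\le2\sigma^2\omega_j^2 .
\end{equation}

We now use the identity
\begin{equation}\label{eq:decomp}
\hat f-\bar f=\sum_{j=0}^J(y_j-y_{j-1})1\{\tau>j\}
+\sum_{j=0}^J(\hat f-y_{j-1})1\{\tau=j\}
+(\hat f-y_J)1\{\tau>J\}.
\end{equation}
Evaluate it at $Z$, multiply by $\xi$, and take expectations.

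\paragraph{Step 3: The links before stopping.}
The increment $y_j-y_{j-1}$ has mean zero and is independent of $W'$, so $\E[\xi'(y_j-y_{j-1})(Z')]=0$. By \eqref{eq:change}, the Cauchy--Schwarz inequality, and \eqref{eq:stop},
\begin{align*}
\E\bigl[\xi(y_j-y_{j-1})(Z);\,\tau>j\bigr]
&=\E\bigl[\xi'(y_j-y_{j-1})(Z')\,\bigl(q_j'1\{\tau'>j\}-1\bigr)\bigr]\\
&\le\sigma\sqrt{3\iota_jV_{j-1}} .
\end{align*}
For $j\ge1$, this is at most $\sqrt3\,\sigma\,\omega_{j-1}d_{j-1}/t_{j-1}$, by \eqref{eq:budget}.

\paragraph{Step 4: The remainder at stopping.}
Fix $j\ge0$. Let $S:=\{\tau=j+1\}$ and $\pi:=\Pr(S\mid\B_j)$. Then $\pi$ vanishes outside $\{\tau>j\}$, and $\E\pi^2\le\E\pi\le6\iota_{j+1}$. Where $\pi>0$, define
\[
a:=\E[y_{j+1}1_S\mid\B_j]/\pi,
\qquad
b:=\E[\hat f\,1_S\mid\B_j]/\pi .
\]
By convexity, $b\in K$. Evaluation at $Z$ is linear and $W$ is $\B_j$-measurable, so \eqref{eq:env} gives
\begin{equation}\label{eq:atstop}
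\E\bigl[\xi(\hat f-y_j)(Z)1_S\mid\B_j\bigr]
=\pi\,\xi\,(b-y_j)(Z)
\le|\xi|\,U_j(Z)\left\{\pi+\frac{\pi\|a-y_j\|+\pi\|b-a\|}{t_j}\right\}.
\end{equation}

We bound the two distances in turn. First, $S\in\B_{j+1}$. Conditioning on $\B_{j+1}$ and using \eqref{eq:drift} gives
\[
|\pi(b-a)|_2\le d_{j+1}.
\]
Second, given $\B_j$, the event $S$ is determined by $y_{j+1}$. Thus $a$ is the mean of the law $\nu_j^S$ obtained by conditioning $\nu_j$ on $S$. With $h$ denoting binary entropy,
\[
\pi\KL(\nu_j^S\|\mu_j)+(1-\pi)\KL(\nu_j^{S^c}\|\mu_j)=\kappa_j+h(\pi)\le\kappa_j+1 .
\]
By \eqref{eq:transport}, $\pi^2\|a-y_j\|^2\le2t_j^2(\kappa_j+\pi)$. Hence
\[
|\pi(a-y_j)|_2\le t_j\sqrt{14\,\iota_{j+1}} .
\]
Since $d_j=t_j\sqrt{2\iota_{j+1}}+d_{j+1}$, the expression in braces in \eqref{eq:atstop} has $|\cdot|_2$-norm at most $5d_j/t_j$. The Cauchy--Schwarz inequality and \eqref{eq:envmom} now give
\[
\E\bigl[\xi(\hat f-y_j)(Z);\,\tau=j+1\bigr]\le5\sqrt2\,\sigma\,\omega_jd_j/t_j .
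\]

\paragraph{Step 5: The end terms.}
In the last term of \eqref{eq:decomp}, replace $\hat f$ by $\E[\hat f\mid\B_J]\in K$. Then \eqref{eq:env}, \eqref{eq:drift}, and \eqref{eq:envmom} give
\[
\E\bigl[\xi(\hat f-y_J)(Z);\,\tau>J\bigr]\le\sqrt2\,\sigma\,\omega_J(1+d_J/t_J).
\]
Let $\Gamma$ be the contribution of the two terms with $j=0$ in \eqref{eq:decomp}. If $\delta\ge r$, then $y_0=y_{-1}$ and $q_0=1$, so $\Gamma=0$. If $|\xi|\le1$ and \ref{A2} holds, Step~3 and \eqref{eq:stop} give $\Gamma\le r\sqrt{3\iota_0}+2B\cdot6\iota_0$.

\paragraph{Conclusion.}
We have shown that
\[
\E\bigl[\xi(\hat f-\bar f)(Z)\bigr]\le\Gamma+C\sigma\Bigl\{\omega_J+\sum_{j=0}^J\omega_jd_j/t_j\Bigr\}.
\]
By \eqref{eq:budget}, $\sqrt{I_{l+1}}\le\sqrt{I_0}+2\sum_{i\le l}(\omega_i\wedge r)/t_i$. Also $\sum_{l\ge m}t_l=2t_m$ and $t_{i\vee j}\,t_{i\wedge j}=t_it_j$. Therefore
\[
\frac{\sqrt n\,d_j}{t_j}\le2\sqrt{2I_0}+4\sqrt2\sum_{i\ge0}\frac{\omega_i\wedge r}{t_{i\wedge j}},
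\]
and the lemma follows.
\end{proof}

\section{Proofs of main results}\label{app:proofs}

\subsection{Maximal inequalities and regret}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
By \eqref{eq:one}, it suffices to evaluate the bound in Lemma~\ref{lem:chain}.

\emph{Parts (a) and (b).} We may assume $\I(\delta)<\infty$. Since $\capa$ is nonincreasing,
\[
\Sigma:=\sum_{j\ge0}\frac{\omega_j^2}{t_j}=\sum_{j\ge0}t_j\capa(t_j)\le2\,\I(\delta).
\]
In particular, $\omega_J\to0$, and we let $J\to\infty$. We have $t_{i\wedge j}=2^{|i-j|/2}\sqrt{t_it_j}$, so
\[
\sum_{i,j}\frac{\omega_i\omega_j}{t_{i\wedge j}}
\le\frac12\sum_{i,j}2^{-|i-j|/2}\Bigl(\frac{\omega_i^2}{t_i}+\frac{\omega_j^2}{t_j}\Bigr)\le6\Sigma .
\]
Taking $\delta=r$ proves (a). For general $\delta$, the Cauchy--Schwarz inequality gives $\sum_j\omega_j\le\sqrt{2\delta\Sigma}$. Together with $I_0\le r^2/(2\delta^2)$, this yields
\[
\sqrt{I_0}\sum_j\omega_j\le\frac12\Bigl(\frac{r^2}\delta+\Sigma\Bigr),
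\qquad
\Gamma\le\frac{2r^2}{\delta\sqrt n}+\frac{6Br^2}{n\delta^2}.
\]
This proves (b).

\emph{Part (c).} Take $\delta=r$, so that $I_0=\Gamma=0$. Let $t_*:=(r/A)^{1/\alpha}$. Then $\omega_j\le r(t_j/t_*)^\alpha$, and $\omega_i\wedge r\le r(t_i/t_*)^{\theta\alpha}$ for every $\theta\in(0,1]$. Since $0<\theta\alpha<1$, the resulting sum over $i$ decreases geometrically on both sides of $i=j$. Thus
\begin{equation}\label{eq:level}
\omega_j\sum_{i\ge0}\frac{\omega_i\wedge r}{t_{i\wedge j}}
\le C_{\alpha,\theta}\,\frac{r^2}{t_*}\Bigl(\frac{t_j}{t_*}\Bigr)^{(1+\theta)\alpha-1}.
\end{equation}

Suppose $\alpha>1/2$. Use $\theta=1$ when $t_j\le t_*$, and $\theta=(1-\alpha)/(2\alpha)$ when $t_j>t_*$. The exponents in \eqref{eq:level} are then $2\alpha-1>0$ and $-(1-\alpha)/2<0$, respectively. The sum over all $j$ is therefore at most a constant times $r^2/t_*=A^{1/\alpha}r^{2-1/\alpha}$. Let $J\to\infty$.

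Suppose $\alpha\le1/2$, and put $t_\circ:=n^{-1/(2-2\alpha)}$. Since $\Mul$ is nondecreasing, we may assume $r\ge t_\circ$. Choose $J$ with $t_\circ/2<t_J\le t_\circ$, and use $\theta=1$. This gives
\[
\Mul(r)\lesssim\sigma\Bigl\{t_\circ^\alpha+n^{-1/2}\sum_{j=0}^Jt_j^{2\alpha-1}\Bigr\}.
\]
If $\alpha<1/2$, the sum is dominated by its last term, and $n^{-1/2}t_\circ^{2\alpha-1}=t_\circ^\alpha$. If $\alpha=1/2$, the sum equals $J+1\lesssim\log(e+nr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
In Theorem~\ref{thm:max}(b), take $\delta=c/\sqrt n$, where $c\ge1$ is a large enough constant depending on $B$. Since $\capa$ is nonincreasing, $\I(ct)\le c\,\I(t)$. Hence
\[
\Rad(r)\le r^2/2+Cc\,n^{-1/2}\I(n^{-1/2}),
\]
which gives the first bound on $\delta_n$. Under \ref{A1}, part (c) gives $\Rad(r_n)\lesssim r_n^2$. Since $\Rad(r)/r$ is nonincreasing, $\delta_n\lesssim r_n$.

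It remains to apply the standard local Rademacher bound \citep[Corollary~5.3]{bartlett2005}. For a convex class satisfying \ref{A2} and \ref{A3}, it gives
\[
R(\hat f_n)-R(f_0)\lesssim\delta_n^2+\log(1/\eta)/n
\]
with probability at least $1-\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
Take $Z=X$, $\xi=Y-f_0(X)$, and $r=ur_n$. Suppose that $\|\hat f_n-f_0\|\ge r$. Let $f_0+h$ be the point on the segment from $f_0$ to $\hat f_n$ with $\|h\|=r$. The empirical risk is convex, so $P_nh^2\le2P_n(\xi h)$. The optimality of $f_0$ gives $P(\xi h)\le0$. Therefore
\[
r^2\le2(P_n-P)(\xi h)+(P-P_n)h^2 .
\]
Take the supremum of the right side over $h\in\F-f_0$ with $\|h\|\le r$. This supremum is nonnegative. By symmetrization, contraction, and Theorem~\ref{thm:max}(c), its expectation is at most
\[
2\Mul(r)+8B\,\Rad(r)\le u\{2\Mul(r_n)+8B\,\Rad(r_n)\}\lesssim(1+\sigma)\,u\,r_n^2 .
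\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Entropy and the Donsker property}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
We may assume $0<\omega(\delta)<\infty$. Let $T\subset\F$ consist of $M\ge2$ points at pairwise distances greater than $8\omega(\delta)$, and let $\hat f$ be uniform on $T$. Choose $J$ such that $2^J\delta$ exceeds the diameter of $T$. Run the construction of Appendix~\ref{app:construct} from the initial scale $2^J\delta$, so that $I_0=0$ and $t_J=\delta$. By \eqref{eq:budget} and the monotonicity of $\capa$,
\[
I_J\le4\sum_{j<J}\capa(t_j)\le\frac4{\log2}\int_\delta^\infty\frac{\capa(t)}t\,dt .
\]
Also $V_J\le2\omega(\delta)^2$. By Markov's inequality, the point of $T$ nearest to $y_J$ equals $\hat f$ with probability at least $7/8$. Fano's inequality and the bound $h(1/8)\le\frac58\log2$ give
\[
\log M-I_J\le h(1/8)+\tfrac18\log M\le\tfrac34\log M .
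\]
Thus $\log M\le4I_J$. A maximal separated set is a cover, and $16/\log2<24$. This proves the first claim. Under \ref{A1}, take $\delta=(\varepsilon/8A)^{1/\alpha}$.

For the last claim, let $T$ be $8A\delta^\alpha$-separated in $L^2(Q)$, and translate the class so that $0\in T$. Every element of the span of $T$ is a multiple of an element of $K-K$. By \eqref{eq:interp}, it vanishes identically if its $L^2(P)$ norm is zero. So the identification in Section~\ref{sec:reduce} changes no function at any point, and $U^K_{y,t}\le At^\alpha$ everywhere. Integrating the pointwise bound of Lemma~\ref{lem:var} against $Q$ gives
\[
\E\|\hat f-y_J\|_{L^2(Q)}^2\le2A^2\delta^{2\alpha}.
\]
The same application of Fano's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:donsker}]
We may assume that $\F$ has more than one element. The function $\omega$ is finite, and it is constant beyond the diameter of $\F$. Hence $\I(\infty)<\infty$, and $\F$ has an envelope $G\in L^2(P)$.

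Fix $\delta>0$ and let $r:=8\omega(\delta)$. Take a cover $f_1,\dots,f_M\in\F$ of radius $r$ as in Theorem~\ref{thm:entropy}. Then $\log M\le24\,\I(\infty)/\delta$ and $r^2\le64\,\delta\,\I(\delta)$. So $r\to0$ and $r^2\log M\to0$ as $\delta\to0$.

For $\gamma>0$, let $\chi:=1\{G\le\gamma\sqrt n\}$ and
\[
S_l:=\sqrt n\sup_{\|f-f_l\|\le r}\bigl|(P_n-P)\{\chi(f-f_l)\}\bigr| .
\]
Theorem~\ref{thm:max}(a), applied with $\xi=\pm\chi(Z)$, gives $\E S_l\lesssim\I(r)$. By Talagrand's inequality \citep{bousquet2002}, $S_l\le2\E S_l+C(r\sqrt x+\gamma x)$ with probability at least $1-e^{-x}$. A union bound gives
\[
\E\max_lS_l\lesssim\I(r)+r\sqrt{1+\log M}+\gamma(1+\log M).
\]
Removing $\chi$ increases this expectation by at most
\[
4\sqrt n\,P\{G(1-\chi)\}\le4\gamma^{-1}P\{G^2(1-\chi)\},
\]
which tends to zero as $n\to\infty$.

Let $n\to\infty$, then $\gamma\to0$, and then $\delta\to0$. It follows that $\F$ has finite partitions on whose cells the oscillation of the empirical process is asymptotically as small as we wish. With the finite-dimensional central limit theorem, this implies the Donsker property \citep[Theorems~1.5.4 and~1.5.6]{vw1996}.
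\end{proof}

\subsection{Sharpness and examples}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The assumptions make $w$ continuous and nondecreasing. Choose $1=s_0>s_1>\cdots$ with $w(s_j)/s_j=2^{j/2}$, and put $a_j:=w(s_j)$. Since $a_{j+1}\le a_j$, we have $s_{j+1}\le s_j/\sqrt2$, and hence $a_{j+1}\le2^{-\gamma/2}a_j$.

Let $\psi_{jl}$, for $1\le l\le2^j$, be the Haar function that takes the values $\pm1$ on the $l$th dyadic interval of length $2^{-j}$. Define
\[
\mathcal H_w:=\Bigl\{\sum_{j\ge0}\sum_{l\le2^j}\theta_{jl}\psi_{jl}:\ |\theta_{jl}|\le a_j\Bigr\}.
\]

\emph{Part (a).} If $\|f-f'\|\le t$, each coefficient of $f-f'$ at level $j$ is at most $\min(2a_j,2^{j/2}t)$ in absolute value. Let $J$ be the last index with $s_J\ge t$. Then $2^{J/2}t\le w(t)$ and $a_{J+1}\le w(t)$. Therefore
\[
\|f-f'\|_\infty\le\sum_{j\le J}2^{j/2}t+2\sum_{j>J}a_j\le C_\gamma w(t).
\]

\emph{Part (b).} Sufficiency follows from (a) and Corollary~\ref{cor:donsker}. For necessity, note that
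\[
\int_0^1\frac{w(t)^2}{t^2}\,dt\le\sum_j2^{j+1}s_j=2\sum_j2^{j/2}a_j .
\]
The Haar functions are centered and orthogonal. So the limiting Gaussian process has expected supremum $\sqrt{2/\pi}\sum_j2^{j/2}a_j$ over $\mathcal H_w$. This must be finite if the class is Donsker.

\emph{Part (c).} The upper bounds follow from (a) and Theorems~\ref{thm:regret} and~\ref{thm:entropy}. For the lower bounds, note that $a_j=2^{-js}$ with $s:=\alpha/(2-2\alpha)$. The Varshamov--Gilbert bound, applied to level $j$ alone, gives $\log N(ca_j,\mathcal H_w,L^2)\gtrsim2^j$. This is the entropy lower bound.

If $2^j\le n$, comparing second and fourth moments gives $\E|\sum_i\epsilon_i\psi_{jl}(Z_i)|\gtrsim(n2^{-j})^{1/2}$, where the $\epsilon_i$ are independent random signs. Let $j_r$ be the first index with $\sum_{j\ge j_r}a_j^2\le r^2$, so that $2^{j_r}\asymp r^{-1/s}$ for $r\le1$. Choosing the sign of each coefficient separately gives
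\[
\Rad(r)\gtrsim n^{-1/2}\sum_{j_r\le j\le\log_2n}2^{j(1/2-s)}.
\]
Take $r=cr_n$ and $n$ large. If $s>1/2$, the first term of the sum gives $\Rad(r)\gtrsim n^{-1/2}r^{2-1/\alpha}$. If $s=1/2$, the sum has at least $\frac14\log_2n$ terms, each equal to one. If $s<1/2$, the last term gives $\Rad(r)\gtrsim n^{-s}$. In each case, $\Rad(r)>r^2$ when $c$ is a small enough constant. Hence $\delta_n\ge cr_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
The function $\psi(v):=\varphi(v)+u(v)=\inf_s\{\varphi(v+s)+ts^{-1/\gamma}\}$ is nondecreasing and satisfies $\varphi\le\psi\le1$. For $y\in[0,1]$, let $S_y$ be the set of $v$ such that $u(v)>0$ and $y$ lies in the middle third of $[\varphi(v),\psi(v)]$. By Fubini's theorem,
\[
\int u^{1+\gamma}=3\int_0^1\int_{S_y}u(v)^\gamma\,dv\,dy .
\]

Fix $y$ with $S_y$ nonempty, and let $m:=\sup_{S_y}u$. On $S_y$, both $y-\varphi$ and $\psi-y$ lie between $u/3$ and $2u/3$. The first is nonincreasing and the second is nondecreasing. So any two values of $u$ on $S_y$ are within a factor of two, and $u\ge m/2$ there. If $v<v'$ both belong to $S_y$, then $\varphi(v')\le y$, and
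\[
m/6\le\psi(v)-y\le t\,(v'-v)^{-1/\gamma}.
\]
Thus $S_y$ has diameter at most $(6t/m)^\gamma$, and $\int_{S_y}u^\gamma\le(6t)^\gamma$.
\end{proof}

\end{document}
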